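# TERMINATION BOUNDS FOR AN ACTIVE SET METHOD FOR ℓ₁ MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active set method FPC_AS minimizes $\mu\|x\|_1+f(x)$ by alternating nonmonotone shrinkage steps with subspace optimization. Wen, Yin, Zhang and Goldfarb proved that its shrinkage stage converges R-linearly and that the complete method is globally convergent. We study the variant in which every block of shrinkage steps is followed by a subspace optimization that makes the reduced gradient vanish, and we bound the number of such cycles needed to reach an exact solution.

Our main result concerns $f(x)=h(Ax)$, where $A$ is any nonzero matrix and $h$ is smooth and strongly convex. With exact subspace steps and a continuation rule based on debiasing, the number of cycles is bounded by a polynomial in the dimension $n$, a condition number $\chi$ and the normalized largest step size. For least squares this bound is independent of the observations and of $\mu$. With parameters tuned to $\chi$ it is $O(n\log(2n\chi))$, and $n$ cycles can be necessary.

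For convex $f$ with quadratic growth and a unique $s$-sparse minimizer, $s+1$ sufficiently long cycles are enough. For nonconvex $f$ we obtain a local bound, assuming the Luo–Tseng conditions, a directionally differentiable gradient and a bound on the length of the subspace steps. None of the results requires strict complementarity.

**Key words.** ℓ₁-minimization, active set, subspace optimization, continuation, finite termination, condition number

**AMS subject classifications.** 65K05, 90C20, 90C25, 90C60

## 1. Introduction

We are interested in how many iterations a two-stage active set method needs to solve

$$\min_{x\in\mathbb R^n}\ \psi_\mu(x):=\mu\|x\|_1+f(x)\tag{1.1}$$

exactly. Here $\mu>0$ and $f$ has a Lipschitz continuous gradient $g=\nabla f$. The leading example is $f(x)=\frac12\|Ax-b\|^2$. We write $\mathcal I(x)=\{i:x_i\ne0\}$ and $\mathcal A(x)=\{i:x_i=0\}$, and $\|\cdot\|$ is the Euclidean norm.

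The method FPC_AS [14] selects a support by shrinkage with a nonmonotone line search (NMLS) and then minimizes over that support. It also decreases the penalty parameter by continuation. Wen, Yin, Zhang and Goldfarb [15] proved that NMLS converges R-linearly under the Luo–Tseng conditions (their Theorem 4.9), and that the residuals of the two-stage method have lower limit zero (their Theorem 4.20). Neither theorem quantifies what is gained from the second stage.

Later work gives rates for nonmonotone methods under the Kurdyka–Łojasiewicz property [8], and local superlinear rates for second-order methods [5, 16]. Finite termination of a related method for quadratic $f$ is proved under strict complementarity in [10]. Explicit identification bounds such as those of [7, 18] involve a margin, for instance the smallest dual slack at the solution. Margins can be arbitrarily small for a fixed, well-conditioned matrix. The continuation method of [17] uses a number of stages proportional to $\log(1/\mu)$, and the exact solution path may have exponentially many pieces [6].

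The closest result to ours is due to Fujishige, Kitahara and Végh [4]. For nonnegative least squares, they bound the number of cycles of an "update-and-stabilize" method by a polynomial in the dimension, the norm and the circuit imbalance of the matrix. We borrow from them the notion of a stable point and the strategy of combining linear convergence with proximity, which goes back to Tardos [11]. A related count by the magnitudes of the nonzero entries is used for hard thresholding pursuit in [2]. The analysis in [4] does not cover (1.1). On each orthant the penalty is a linear cost that need not lie in the row space of $A$, and the growth constant on a fixed level set can degenerate as $\mu\to0$.

We prove three results. Throughout, a *cycle* consists of at least $\ell$ NMLS steps and one subspace optimization.

1. **Arbitrary matrices (Theorem 4.15, the main result).** Let $f(x)=h(Ax)$ with $h$ smooth and strongly convex, and let the subspace steps be exact. We give a continuation rule under which the method stops at a minimizer after a number of cycles bounded only in terms of $n$, the condition number $\chi$ of (4.9), and the normalized largest step size. The minimizer may be degenerate and need not be unique. For least squares the bound is independent of $b$ and $\mu$. The rule skips uneventful ranges of the penalty parameter, much as the method of Vavasis and Ye [13] skips straight parts of the central path.

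2. **Convex $f$ (Theorem 4.9).** Suppose that quadratic growth holds, with condition number $K$, and that the minimizer is unique and $s$-sparse. With exact subspace solves the method needs at most $1+s\,(1+O(K\log(2K))/\ell)$ cycles. With inexact solves, the same number of cycles brings the error down to the order of the subspace tolerance.

3. **Nonconvex $f$ (Theorem 4.8).** Assume the Luo–Tseng conditions, that subspace steps are not too long relative to the decrease they produce, and that $g$ is directionally differentiable at the limit. Once the local regime has begun, the method with exact subspace solves terminates within $2n$ cycles times a factor that depends only on conditioning and on the parameters. We do not bound the time needed to enter this regime.

Proposition 4.17 shows that the bound on the number of long cycles is sharp up to one cycle in the second result, and up to a logarithmic factor in the first.

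For least squares with an integer matrix, the recent extension of Tardos's theorem in [3] also gives an operation count independent of $b$ and $\mu$, with a better dependence on $A$. That result uses an algorithm designed for the purpose. Ours shows that shrinkage, subspace optimization and continuation already have this property, and it allows nonquadratic $h$.

Section 2 collects facts about shrinkage, and section 3 states the algorithms. Subsection 4.1 proves linear decrease, and subsection 4.2 counts cycles for a fixed $\mu$. Subsection 4.3 treats continuation, and subsection 4.4 gives the lower bound.

## 2. Properties of shrinkage and stable points

Let $\mathcal S(y,\tau)=\operatorname{sgn}(y)\odot\max\{|y|-\tau,0\}$. For $\lambda>0$ define

$$d^{(\lambda)}(x)=\mathcal S(x-\lambda g(x),\mu\lambda)-x,\qquad q_x(p)=g(x)^\top p+\mu\|x+p\|_1-\mu\|x\|_1 .$$

The following facts are standard. Their proofs are recalled in Appendix A.

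**Lemma 2.1.** *Let $g$ be $L$-Lipschitz, $d=d^{(\lambda)}(x)$ and $\Delta=q_x(d)$.*

**P1.** $\Delta\le-\|d\|^2/\lambda$.

**P2.** $\Delta\le q_x(p)+\|p\|^2/(2\lambda)$ *for all $p$.*

**P3.** $\psi_\mu(x+\alpha d)\le\psi_\mu(x)+\alpha\Delta+\frac12\alpha^2\lambda L|\Delta|$ *for $\alpha\in[0,1]$.*

**P4.** $\|d^{(1)}(x)\|\le\max\{1,1/\lambda\}\|d\|$.

**P5.** *$d=0$ if and only if $x$ is stationary for* (1.1).

The closed face of a point $y$ is

$$\Omega(y)=\{x:\ \operatorname{sgn}(y_i)x_i\ge0\text{ for }i\in\mathcal I(y),\ \ x_i=0\text{ for }i\in\mathcal A(y)\}.$$

On this set $\psi_\mu$ equals the smooth function $f(x)+\mu\operatorname{sgn}(y)^\top x$.

**Definition 2.2.** A point $z$ is *$\varepsilon$-stable* for $\mu$ if $\|(g(z)+\mu\operatorname{sgn}z)_{\mathcal I(z)}\|\le\varepsilon$. It is *stable* if this holds with $\varepsilon=0$. We use the same terms when $\mu=0$.

A stationary point of $\psi_\mu$ restricted to $\Omega(y)$ is stable. A stable point $z$ is stationary for (1.1) exactly when $\|g(z)\|_\infty\le\mu$.

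## 3. An active-set algorithm

Fix $\sigma,\rho,\eta\in(0,1)$, step size limits $0<\lambda_m\le\lambda_M$, an integer $\ell\ge1$ and a tolerance $\varepsilon\ge0$. An *NMLS step* [15, 19] acts on a triple $(x,C,Q)$ as follows. Choose any $\lambda\in[\lambda_m,\lambda_M]$, for example a safeguarded Barzilai–Borwein value, and put $d=d^{(\lambda)}(x)$ and $\Delta=q_x(d)$. Let $\alpha$ be the largest of $1,\rho,\rho^2,\dots$ such that

$$\psi_\mu(x+\alpha d)\le C+\sigma\alpha\Delta .\tag{3.1}$$

Then replace the triple by

$$\hat x=x+\alpha d,\qquad \hat Q=\eta Q+1,\qquad \hat C=(\eta QC+\psi_\mu(\hat x))/\hat Q .\tag{3.2}$$

> **Algorithm 1 (two-stage method).** Given $z^0$, for $j=0,1,\dots$ perform the following cycle.
>
> *NMLS.* Starting from $(z^j,\psi_\mu(z^j),1)$, take $\ell_j$ NMLS steps, where $\ell\le\ell_j<\infty$. Call the resulting point $y^j$.
>
> *Sub.* Compute $z^{j+1}$ by subspace optimization on $\Omega(y^j)$.

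We omit the stopping test and regard the sequence as infinite. The subspace solver is always required to satisfy the first of the next two conditions. The second is imposed only where stated.

**Condition 3.1.** $z^{j+1}\in\Omega(y^j)$, $\psi_\mu(z^{j+1})\le\psi_\mu(y^j)$, and $z^{j+1}$ is $\varepsilon$-stable.

**Condition 3.2.** There is $D\ge0$ such that $\|z^{j+1}-y^j\|^2\le D\,(\psi_\mu(y^j)-\psi_\mu(z^{j+1}))$ for all $j$.

Both conditions hold, for example, if $f$ is strongly convex on the faces visited and $z^{j+1}$ is the minimizer over $\Omega(y^j)$.

**Remark 3.3.** In [15] the second stage is skipped when the support is the one used last time, and it is cut off after a fixed number of iterations. Algorithm 1 departs from both rules. Any switching test may be used to choose $\ell_j$, provided that it eventually fires.

When $f(x)=h(Ax)$ with $h$ strongly convex, we use the following solver. It has a penalty parameter $t\ge0$, and $A_I$ denotes the columns of $A$ indexed by $I$.

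> **Algorithm 2 ($\mathrm{SUB}(y,t)$).** Set $x=y$ and repeat the following pass.
>
> Put $I=\mathcal I(x)$ and $\zeta=\operatorname{sgn}(x_I)$. If $I=\emptyset$, return $x$. The directions $p$ below vanish outside $I$.
>
> (a) If $t>0$ and $\zeta\notin\operatorname{range}(A_I^\top)$, let $-p_I$ be the orthogonal projection of $\zeta$ onto $\ker A_I$. Let $\alpha$ be the largest number with $x+\alpha p\in\Omega(x)$.
>
> (b) Otherwise, let $p$ minimize $f(x+p)+t\zeta^\top p_I$ subject to $p_I\in\operatorname{range}(A_I^\top)$. Let $\alpha$ be the largest number in $[0,1]$ with $x+\alpha p\in\Omega(x)$.
>
> Replace $x$ by $x+\alpha p$. If the support did not change, return $x$.

For least squares, (b) gives $p_I=-(A_I^\top A_I)^\dagger(g_I(x)+t\zeta)$, so a pass needs only linear algebra. For other $h$, a pass of type (b) is an unconstrained smooth strongly convex minimization, which we assume to be exact. The call $\mathrm{SUB}(y,0)$ is a sign-preserving form of debiasing. We use it to choose the next penalty parameter.

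> **Algorithm 3 (continuation).** Given $\mu>0$ and $\delta\ge0$, set $u^0=0$ and $t_0=\max\{\mu,\|g(0)\|_\infty\}$. For $r=0,1,\dots$ perform the following stage.
>
> Put $\delta_r=0$ if $t_r=\mu$, and $\delta_r=\delta$ otherwise. Apply Algorithm 1 to $\psi_{t_r}$, with $z^0=u^r$ and $z^{j+1}=\mathrm{SUB}(y^j,t_r)$. Stop at the first $j\ge1$ with $\|g(z^j)\|_\infty\le(1+\delta_r)t_r$, and set $\hat u^r=z^j$.
>
> If $t_r=\mu$, return $\hat u^r$. Otherwise set
> $$u^{r+1}=\mathrm{SUB}(\hat u^r,0),\qquad t_{r+1}=\max\big\{\mu,\ \min\{t_r/2,\ \|g(u^{r+1})\|_\infty\}\big\}.\tag{3.3}$$

## 4. Convergence analysis

Constants hidden in $O(\cdot)$ depend only on $\sigma,\rho,\eta$. In subsections 4.1 and 4.2 we write $\psi=\psi_\mu$, and $X^*$ is the set of stationary points.

**Assumption 4.1.** $\psi$ is bounded below, $g$ is $L$-Lipschitz on $\mathbb R^n$, and $\lambda_m\ge1/L$.

The last inequality can always be arranged by increasing $L$. We take $L$ to be global, whereas [15] needs it only near a level set. For nonconvex $f$ we also use the Luo–Tseng conditions, which form Assumption 4.5 of [15].

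**Assumption 4.2.** (a) $X^*\ne\emptyset$, and for each $\upsilon\ge\inf\psi$ there are $\varrho,\epsilon_0>0$ such that $\operatorname{dist}(x,X^*)\le\varrho\|d^{(1)}(x)\|$ whenever $\psi(x)\le\upsilon$ and $\|d^{(1)}(x)\|\le\epsilon_0$.

(b) The distances between stationary points with different objective values are bounded away from zero.

### 4.1. Linear decrease across both stages

This subsection adapts the arguments of [12, 15, 19], keeping track of constants and of the subspace steps.

Number the NMLS steps of all cycles consecutively by $k=0,1,\dots$. Step $k$ starts from $(x^k,C_k,Q_k)$, uses $\lambda^k,d^k,\Delta_k,\alpha_k$, and produces $(\hat x^k,\hat C_k,\hat Q_k)$. Let $k_j$ be the first step of cycle $j$, so that $x^{k_j}=z^j$ and $C_{k_j}=\psi(z^j)$. Put

$$E_k=C_k-\psi(\hat x^k),\qquad c_0=\min\{1,2\rho(1-\sigma)\}.$$

**Lemma 4.3.** *Under Assumption 4.1 and Condition 3.1, every step is well defined, $\psi(x^k)\le C_k$, and*

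$$\alpha_k\ge\frac{c_0}{\lambda^kL},\qquad C_k-C_{k+1}\ge(1-\eta)E_k,\qquad E_k\ge\sigma\alpha_k|\Delta_k| .\tag{4.1}$$

*Hence $C_k$ decreases to a finite limit $\psi^*$, and $\Delta_k\to0$, $d^k\to0$. If Condition 3.2 also holds, then*

$$\|x^{k+1}-x^k\|\le c_D\sqrt{C_k-C_{k+1}},\qquad c_D:=\sqrt{\frac{\lambda_M}{\sigma(1-\eta)}}+\sqrt D .\tag{4.2}$$

*Proof.* Suppose that $\psi(x^k)\le C_k$. By **P3**, the test (3.1) is passed by every $\alpha\le\min\{1,2(1-\sigma)/(\lambda^kL)\}$. Since $\lambda^kL\ge1$, the first inequality of (4.1) follows. The third is (3.1).

From (3.2) we have $\hat C_k=C_k-E_k/\hat Q_k$ with $1\le\hat Q_k\le1/(1-\eta)$. Thus $\psi(\hat x^k)\le\hat C_k\le C_k-(1-\eta)E_k$. Inside a cycle, $x^{k+1}=\hat x^k$ and $C_{k+1}=\hat C_k$. At the end of a cycle, $C_{k+1}=\psi(x^{k+1})\le\psi(\hat x^k)$. In both cases $\psi(x^{k+1})\le C_{k+1}\le\hat C_k$, which completes the induction. The limits follow from (4.1) and **P1**.

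Finally, **P1** gives $\|\hat x^k-x^k\|^2\le\lambda_M\alpha_k|\Delta_k|$, which is bounded by (4.1). At the end of a cycle, Condition 3.2 gives $\|x^{k+1}-\hat x^k\|^2\le D(C_k-C_{k+1})$. Adding the two lengths proves (4.2). □

Linear decrease will follow from the inequality

$$\psi(x^k)-\psi^*\le\beta\,\alpha_k|\Delta_k| .\tag{4.3}$$

**Lemma 4.4.** *Let Assumption 4.1 and Condition 3.1 hold.*

(a) *Under Assumption 4.2 and Condition 3.2, inequality* (4.3) *holds for all large $k$, with*
$$\beta=(1+L\varrho^2\max\{\lambda_M,L\})\,\lambda_ML/c_0 .$$
*Here $\varrho$ corresponds to $\upsilon=\psi(z^0)$.*

(b) *Suppose that $f$ is convex, $X^*\neq\emptyset$, and for some $\omega>0$*

$$\psi(x)-\min\psi\ge\tfrac\omega2\operatorname{dist}(x,X^*)^2\quad\text{whenever }\psi(x)\le\psi(z^0).\tag{4.4}$$

*Then $\psi^*=\min\psi$, and* (4.3) *holds for all $k$ with $\beta=4K/c_0$, where $K=\max\{L/\omega,\lambda_ML\}$.*

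*Proof.* Let $\bar x^k$ be a point of $X^*$ nearest to $x^k$, and put $p^k=\bar x^k-x^k$.

(a) By **P4**, Assumption 4.2(a) and **P1**, for large $k$ we have

$$\|p^k\|^2\le\varrho^2\max\{\lambda^k,1/\lambda^k\}|\Delta_k|\le\varrho^2\max\{\lambda_M,L\}|\Delta_k|\to0 .$$

Together with (4.2) this gives $\bar x^{k+1}-\bar x^k\to0$. By Assumption 4.2(b), $\psi(\bar x^k)$ is eventually a constant $\vartheta$. Stationarity of $\bar x^k$ gives $\psi(x^k)\ge\vartheta-\frac L2\|p^k\|^2$, and therefore $\psi^*\ge\vartheta$.

Moreover, $q_{x^k}(p^k)\le\vartheta-\psi(x^k)+\frac L2\|p^k\|^2$. So **P2** and $1/\lambda^k\le L$ yield

$$\psi(x^k)-\psi^*\le|\Delta_k|+L\|p^k\|^2 .$$

Insert the bound on $\|p^k\|^2$ and use $\alpha_k\ge c_0/(\lambda_ML)$.

(b) Put $G=\psi(x^k)-\min\psi$. Convexity gives $q_{x^k}(\tau p^k)\le-\tau G$ for $\tau\in[0,1]$. By **P2** and (4.4),

$$\Delta_k\le-\tau G+\tau^2G/(\lambda^k\omega).$$

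The choice $\tau=\min\{1,\lambda^k\omega/2\}$ gives $|\Delta_k|\ge G\min\{1/2,\lambda^k\omega/4\}$. Hence $\alpha_k|\Delta_k|\ge c_0G/(4K)$ by (4.1). Letting $k=k_j\to\infty$ shows that $\psi^*=\min\psi$. □

**Lemma 4.5.** *Let Assumption 4.1 and Condition 3.1 hold, and let* (4.3) *hold for $k\ge\bar k$. Let*

$$0<\theta\le\frac{(1-\eta)\sigma}{\sigma+\beta+\lambda_ML/2}.\tag{4.5}$$

*Then $C_{k+1}-\psi^*\le(1-\theta)(C_k-\psi^*)$ for $k\ge\bar k$. If Condition 3.2 also holds, then $x^k$ converges R-linearly to a stationary point $x^*$ with $\psi(x^*)=\psi^*$, and*

$$\|x^k-x^*\|^2\le M(C_k-\psi^*)\quad(k\ge\bar k),\qquad M:=4c_D^2/\theta^2 .\tag{4.6}$$

*Proof.* By **P3**, (4.3) and (4.1),

$$\psi(\hat x^k)-\psi^*\le(\beta+\lambda_ML/2)\,\alpha_k|\Delta_k|\le(\beta+\lambda_ML/2)E_k/\sigma .$$

Adding $E_k$ gives $C_k-\psi^*\le(1-\eta)E_k/\theta\le(C_k-C_{k+1})/\theta$. This is the first claim.

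Summing (4.2) over the steps from $k$ onward, and using $\sum_{i\ge0}(1-\theta)^{i/2}\le2/\theta$, proves convergence and (4.6). The limit is stationary by **P4**, **P5** and $d^k\to0$. Its value is $\lim_j\psi(z^j)=\psi^*$. □

From now on $G_j:=\psi(z^j)-\psi^*$. Whenever $k_j\ge\bar k$, Lemma 4.5 gives

$$G_{j+1}\le e^{-\theta\ell}G_j .\tag{4.7}$$

### 4.2. The number of cycles for a fixed penalty parameter

At a stable point the gap $G_j$ cannot take arbitrary values. We show that it lies in one of a few intervals, each of bounded length on a logarithmic scale. The positions of these intervals depend on the margins of $x^*$, but the time needed to cross them does not.

**Lemma 4.6.** *Let $w_1\ge\dots\ge w_P>0$ and $\underline c,\overline c,\tau>0$. Let $H_1,\dots,H_N$ be positive numbers with $H_{j+1}\le e^{-\tau}H_j$. Suppose that for each $j$ there is a nonempty set $J\subseteq\{1,\dots,P\}$ with*

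$$\underline c\,\max_{i\in J}w_i^2\le H_j\le\overline c\sum_{i\in J}w_i^2 .$$

*Then $N\le P\,(1+\lfloor\tau^{-1}\log(1+\overline c/\underline c)\rfloor)$.*

*Proof.* Put $S_i=\sum_{l\ge i}w_l^2$, with $S_{P+1}=0$. For a given $j$, let $i$ be the largest index with $H_j\le\overline cS_i$. Then $i\ge\min J$, so

$$\max\{\underline c\,w_i^2,\ \overline cS_{i+1}\}\le H_j\le\overline c\,w_i^2+\overline cS_{i+1}.$$

The endpoints of this interval have ratio at most $1+\overline c/\underline c$. The interval therefore contains at most $1+\lfloor\tau^{-1}\log(1+\overline c/\underline c)\rfloor$ of the numbers $H_j$. There are $P$ such intervals. □

For nonconvex $f$ we need the error of the trapezoidal rule,

$$R(z)=f(z)-f(x^*)-\tfrac12(g(z)+g(x^*))^\top(z-x^*).$$

**Lemma 4.7.** *Let $g$ be $L$-Lipschitz, let $x^*$ be stationary and let $z$ be $\varepsilon$-stable. Define*

$$w(i,0)=L|x_i^*|,\qquad w(i,\pm1)=|g_i(x^*)\pm\mu| .$$

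*At most $2n$ of these numbers are positive. With $e=z-x^*$ and $W^2=\sum_iw(i,\operatorname{sgn}z_i)^2$,*

$$\psi(z)-\psi(x^*)\le\tfrac12\|e\|(\sqrt2\,W+\varepsilon)+R(z),\qquad \max_iw(i,\operatorname{sgn}z_i)\le L\|e\|+\varepsilon .$$

*Proof.* Stationarity gives $w(i,\operatorname{sgn}x_i^*)=0$ for each $i$, which proves the first claim.

Write $g=g(z)$ and $g^*=g(x^*)$. Then $\psi(z)-\psi(x^*)=\frac12\sum_iT_i+R(z)$, where

$$T_i=(g_i+g_i^*)e_i+2\mu(|z_i|-|x_i^*|).$$

If $z_i=0$, the identity $g_i^*x_i^*=-\mu|x_i^*|$ gives $T_i=(g_i^*-g_i)x_i^*$. If $\zeta_i=\operatorname{sgn}z_i\ne0$, then

$$T_i=(g_i+\mu\zeta_i)e_i+(g_i^*+\mu\zeta_i)e_i+2\mu(\zeta_ix_i^*-|x_i^*|),$$

and the last term is nonpositive. By the Cauchy–Schwarz inequality,

$$\sum_iT_i\le\|e\|\Big(L\|x^*_{\mathcal A(z)}\|+\varepsilon+\|(g^*+\mu\operatorname{sgn}z)_{\mathcal I(z)}\|\Big)\le\|e\|(\sqrt2\,W+\varepsilon).$$

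For the last claim, $w(i,0)=L|e_i|$ when $z_i=0$. Otherwise $w(i,\zeta_i)\le|g_i^*-g_i|+|g_i+\mu\zeta_i|\le L\|e\|+\varepsilon$. □

**Theorem 4.8 (nonconvex $f$).** *Let Assumptions 4.1 and 4.2 and Conditions 3.1 and 3.2 hold. Take $\beta$ from Lemma 4.4*(a)*, $\theta$ equal to the bound in* (4.5)*, and $M$ from* (4.6)*. Then the iterates of Algorithm 1 converge R-linearly to a stationary point $x^*$.*

*Suppose in addition that $g$ is directionally differentiable at $x^*$. Then there is $j_0\ge1$ such that* (4.3) *holds for $k\ge k_{j_0}$ and*

$$R(z^j)\le\|z^j-x^*\|^2/(2M)\qquad(j\ge j_0).\tag{4.8}$$

*For any such $j_0$, we have $G_j\le4M\varepsilon^2$ and $\|z^j-x^*\|\le2M\varepsilon$ whenever*

$$j\ \ge\ j_0+2n\Big(1+\Big\lfloor\frac{\log(1+32L^2M^2)}{\theta\ell}\Big\rfloor\Big).$$

*In particular, $z^j=x^*$ for these $j$ if $\varepsilon=0$.*

*Proof.* Convergence follows from Lemmas 4.4(a) and 4.5.

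A Lipschitz map that is directionally differentiable at $x^*$ satisfies $g(x^*+e)=g(x^*)+g'(x^*;e)+o(\|e\|)$, by compactness of the unit sphere. Substitute this into

$$R(x^*+e)=\int_0^1(g(x^*+\tau e)-g(x^*))^\top e\,d\tau-\tfrac12(g(x^*+e)-g(x^*))^\top e .$$

The leading terms cancel because $g'(x^*;\cdot)$ is positively homogeneous. Thus $R(x^*+e)=o(\|e\|^2)$, and $j_0$ exists.

Let $j\ge j_0$ satisfy $G_j>4M\varepsilon^2$, and apply Lemma 4.7 to $z^j$. By (4.6) and (4.8), $\|e\|^2\le MG_j$ and $R(z^j)\le G_j/2$. Hence $\sqrt{G_j}\le\sqrt M(\sqrt2\,W+\varepsilon)$, which implies $G_j\le8MW^2$. Since $LM\ge1$, we also have

$$\max_iw(i,\operatorname{sgn}z_i^j)\le L\sqrt{MG_j}+\tfrac12\sqrt{G_j/M}\le2L\sqrt{MG_j}.$$

Now apply Lemma 4.6 to the positive numbers among the $w(i,\cdot)$, with $\underline c=1/(4L^2M)$, $\overline c=8M$ and, by (4.7), $\tau=\theta\ell$. This bounds the number of indices $j\ge j_0$ with $G_j>4M\varepsilon^2$. Because $G_j$ is nonincreasing, these indices are consecutive and start at $j_0$. The distance estimate follows from (4.6). □

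For quadratic $f$ the remainder $R$ vanishes, so (4.8) is no restriction. For convex $f$ the bound becomes global, and only the nonzero entries of $x^*$ contribute to it.

**Theorem 4.9 (convex $f$).** *Let $f$ be convex with $X^*\neq\emptyset$, and let Assumption 4.1, Condition 3.1 and* (4.4) *hold. Put*

$$K=\max\{L/\omega,\lambda_ML\},\qquad\theta=(1-\eta)\sigma c_0/(6K).$$

*Suppose that one of the following holds:*

(i) *the minimizer is unique, in which case put $M=2/\omega$;*

(ii) *Condition 3.2 holds, in which case take $M$ from* (4.6).

*Then $z^j$ converges to a minimizer $x^*$. With $s=|\mathcal I(x^*)|$, we have $G_j\le4M\varepsilon^2$ and $\|z^j-x^*\|\le2M\varepsilon$ whenever*

$$j\ \ge\ 1+s\Big(1+\Big\lfloor\frac{\log(1+LM)}{\theta\ell}\Big\rfloor\Big).$$

*In particular, if $\varepsilon=0$ and $\theta\ell>\log(1+LM)$, then $z^{s+1}=x^*$.*

*Proof.* Lemma 4.4(b) gives $\beta=4K/c_0$, and the stated $\theta$ satisfies (4.5). Thus (4.7) holds for all $j\ge0$. So does the inequality $\|z^j-x^*\|^2\le MG_j$, by (4.4) in case (i) and by (4.6) in case (ii).

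Let $j\ge1$ satisfy $G_j>4M\varepsilon^2$, and write $z=z^j$. Define

$$J=\{i\in\mathcal I(x^*):\operatorname{sgn}z_i\ne\operatorname{sgn}x_i^*\},$$

and let $\tilde x$ be obtained from $x^*$ by setting the entries in $J$ to zero. Then $\tilde x\in\Omega(x^*)\cap\Omega(z)$ and $\|\tilde x-z\|\le\|x^*-z\|$. Stability of $x^*$ gives

$$\psi(\tilde x)\le\psi^*+\tfrac L2\|x_J^*\|^2 .$$

Convexity and the $\varepsilon$-stability of $z$ give

$$\psi(\tilde x)\ge\psi(z)-\varepsilon\|\tilde x-z\|\ge\psi(z)-\varepsilon\sqrt{MG_j}\ge\psi(z)-G_j/2 .$$

Therefore $G_j\le L\|x_J^*\|^2$, and in particular $J\ne\emptyset$. Conversely, each $i\in J$ satisfies $|x_i^*|^2\le|z_i-x_i^*|^2\le MG_j$.

Apply Lemma 4.6 to the $s$ nonzero numbers $|x_i^*|$, with $\underline c=1/M$, $\overline c=L$ and $\tau=\theta\ell$. The proof then ends as in Theorem 4.8. □

In case (i) we have $LM\le2K$. The bound on $j$ is then independent of the dimension, of $\varepsilon$ and of the size of every entry and dual slack of $x^*$.

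### 4.3. Termination of the method with continuation

For a rank-deficient matrix, the growth constant $\omega$ in Theorem 4.9 depends on $\mu$ and on the starting point. We now show that Algorithm 3 removes this dependence, and that its number of stages does not grow as $\mu\to0$.

**Assumption 4.10.** $f(x)=h(Ax)$, where $A\in\mathbb R^{m\times n}$ is nonzero and $h:\mathbb R^m\to\mathbb R$ is differentiable and strongly convex with modulus $\nu$. The gradient $g$ is $L$-Lipschitz, and $\lambda_m\ge1/L$.

Let $\underline\sigma(A)$ be the smallest positive singular value that occurs among the submatrices $A_I$. Let $\gamma(A)$ be the smallest positive value of $\operatorname{dist}(\zeta,\operatorname{range}A_I^\top)$ over all $I$ and all $\zeta\in\{\pm1\}^I$, with $\gamma(A)=\infty$ if there is no such value. Our condition number is

$$\chi=\max\Big\{\frac{\sqrt{L/\nu}}{\underline\sigma(A)},\ \frac1{\gamma(A)}\Big\}.\tag{4.9}$$

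Since $L\ge\nu\|A\|^2$, we have $\chi\ge1$. For least squares $\nu=1$, and $\chi$ involves neither $b$ nor $\mu$.

Dividing the objective by $L$ and multiplying the step sizes by $L$ changes no iterate. Neither does moving a scalar factor between $h$ and $A$. Both operations preserve $\chi$. *In Lemmas 4.11–4.14 and in the proof of Theorem 4.15 we therefore take Assumption 4.10 to hold with $L=\nu=1$.* Then

$$\|p\|\le\chi\|Ap\|\quad\text{if $p$ vanishes outside $I$ and }p_I\in\operatorname{range}(A_I^\top),\tag{4.10}$$

$$|\xi^\top e|\le\chi\|\xi\|\,\|Ae\|\quad\text{if }\xi\in\operatorname{range}(A^\top),\tag{4.11}$$

$$f(x+e)\ge f(x)+g(x)^\top e+\tfrac12\|Ae\|^2 .\tag{4.12}$$

Inequality (4.11) follows by applying (4.10) to the projection of $e$ onto $\operatorname{range}(A^\top)$.

The function $f$ attains its minimum, and $g(x)\in\operatorname{range}(A^\top)$ for all $x$. Put

$$a(x)=\sqrt{2(f(x)-\min f)},\qquad \mathcal E_t(x)=\psi_t(x)-\min\psi_t .$$

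Lipschitz continuity of $g$ gives the first inequality below, and (4.11)–(4.12) give the second:

$$\|g(x)\|\le a(x)\le\chi\|g(x)\| .\tag{4.13}$$

Call $x$ *ℓ₁-minimal* if $\|x\|_1\le\|x'\|_1$ whenever $Ax'=Ax$. Equivalently, $\partial\|x\|_1$ meets $\operatorname{range}(A^\top)$. The directional derivative of the ℓ₁-norm is

$$N(x;c)=\sum_{i\in\mathcal I(x)}\operatorname{sgn}(x_i)c_i+\sum_{i\in\mathcal A(x)}|c_i| .$$

**Lemma 4.11.** (a) *If $x$ is not ℓ₁-minimal, there is a unit vector $c\in\ker A$ with $N(x;c)\le-1/\chi$.*

(b) *Let $z$ be stable for $t>0$, and let $\|g(z)\|_\infty\le(1+\delta)t$ with $0\le\delta\le1/(2\sqrt n\chi)$. Then every point of $\Omega(z)$ is ℓ₁-minimal.*

*Proof.* (a) Some $e\in\ker A$ satisfies $N(x;e)<0$. By the conformal decomposition theorem [9], $e$ is a sum of nonzero vectors of $\ker A$ that have minimal support and whose nonzero entries have the same signs as the corresponding entries of $e$. The function $N(x;\cdot)$ is additive over such a sum. Hence one of the summands, normalized to a unit vector $c$, satisfies $N(x;c)<0$.

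Let $I=\mathcal I(c)$. Minimality of the support implies that $\ker A_I$ is spanned by $c_I$. For $i\in I$, put $\zeta_i=\operatorname{sgn}x_i$ if $x_i\ne0$, and $\zeta_i=\operatorname{sgn}c_i$ otherwise. Then

$$0<-N(x;c)=|\zeta^\top c_I|=\operatorname{dist}(\zeta,\operatorname{range}A_I^\top),$$

so this number is at least $\gamma(A)\ge1/\chi$.

(b) The vector $\xi=-g(z)/t$ is orthogonal to $\ker A$ and equals $\operatorname{sgn}z$ on $\mathcal I(z)$. For every unit vector $c\in\ker A$,

$$N(z;c)=\sum_{i\in\mathcal A(z)}(|c_i|-\xi_ic_i)\ge-\delta\sqrt n>-1/\chi .$$

By (a), $z$ is ℓ₁-minimal. Since $\partial\|z\|_1\subseteq\partial\|u\|_1$ for $u\in\Omega(z)$, so is every such $u$. □

The next lemma is an error bound of Hoffman type; compare [1]. Its constant is uniform in $t$ on level sets of height proportional to $t^2$.

**Lemma 4.12.** *Let $t>0$, and let $X_t^*$ be the set of minimizers of $\psi_t$. If $\mathcal E_t(x)\le8n\chi^2t^2$, then*

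$$\operatorname{dist}(x,X_t^*)^2\le50\,n\chi^4\,\mathcal E_t(x).$$

*Proof.* Fix $x^*\in X_t^*$, and write $g^*=g(x^*)$, $e=x-x^*$ and $\mathcal E=\mathcal E_t(x)$. Optimality gives $\|g^*\|_\infty\le t$ and $g^{*\top}x^*=-t\|x^*\|_1$. By (4.12),

$$\mathcal E\ge\tfrac12\|Ae\|^2+\big(t\|x\|_1-t\|x^*\|_1+g^{*\top}e\big).$$

The term in parentheses equals $t\|x\|_1+g^{*\top}x$ and is nonnegative. Hence $\|Ae\|\le\sqrt{2\mathcal E}$. By (4.11) and the hypothesis on $\mathcal E$,

$$\|x\|_1-\|x^*\|_1\le\mathcal E/t+\sqrt n\chi\sqrt{2\mathcal E}\le3\sqrt n\chi\sqrt{2\mathcal E}.$$

Let $x'$ be the projection of $x$ onto $V=\{v:Av=Ax^*\}$. By (4.10), $\|x-x'\|\le\chi\sqrt{2\mathcal E}$. Consequently

$$\|x'\|_1-\|x^*\|_1\le4\sqrt n\chi\sqrt{2\mathcal E}.$$

For $0<\kappa<1/\chi$, let $x''$ minimize $\|v\|_1+\kappa\|v-x'\|$ over $v\in V$. By Lemma 4.11(a), $x''$ is ℓ₁-minimal. So is $x^*$, and therefore $\|x''\|_1=\|x^*\|_1$ and $x''\in X_t^*$. Comparing $x''$ with $v=x'$ gives

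$$\kappa\|x''-x'\|\le\|x'\|_1-\|x^*\|_1 .$$

Letting $\kappa\uparrow1/\chi$, we obtain

$$\operatorname{dist}(x,X_t^*)\le(\chi+4\sqrt n\chi^2)\sqrt{2\mathcal E}\le5\sqrt n\chi^2\sqrt{2\mathcal E}.\qquad\square$$

**Lemma 4.13.** *The call $\mathrm{SUB}(y,t)$ makes at most $n$ moves. It returns a point $z\in\Omega(y)$ that is stable for $t$, and*

$$\|z-y\|^2\le D\,(\psi_t(y)-\psi_t(z)).$$

*Here $D=2n\chi^2$ if $t=0$, and $D=8n^2\chi^4$ if $t>0$ and $\mathcal E_t(y)\le8n\chi^2t^2$. In all cases $\psi_t(z)\le\psi_t(y)$.*

*Proof.* In a pass of type (a) we have $\zeta^\top p_I=-\|p\|^2<0$. So $\alpha$ is finite and the support shrinks.

If a pass of type (b) preserves the support, then $\alpha=1$. At the new point, $g_I+t\zeta$ belongs to $\operatorname{range}(A_I^\top)$, and it is orthogonal to that subspace by the optimality of $p$. Hence it vanishes, and the point is stable. Every other pass removes an index, so there are at most $n$ moves.

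Let $\pi$ be the decrease of $\psi_t$ in one move. In case (b), the objective along $p$ has a nonpositive derivative at $\alpha$. Hence (4.12) and (4.10) give

$$\pi\ge\tfrac12\|\alpha Ap\|^2\ge\|\alpha p\|^2/(2\chi^2).$$

In case (a), $\pi=t\alpha\|p\|^2\ge t\|\alpha p\|/\chi$, because $\|p\|\ge\gamma(A)$. If $\mathcal E_t(y)\le8n\chi^2t^2$, then also $\pi\le8n\chi^2t^2$, and so $\|\alpha p\|^2\le8n\chi^4\pi$.

Summing over the moves with the Cauchy–Schwarz inequality completes the proof. □

However far the rule (3.3) reduces the penalty parameter, the debiased point stays in the level set required by the last two lemmas. This is a consequence of the following estimate.

**Lemma 4.14.** *Let $t>0$. If $u$ is ℓ₁-minimal and $a(u)\le3\sqrt n\chi t$, then $\mathcal E_t(u)\le8n\chi^2t^2$.*

*Proof.* Choose $\xi\in\partial\|u\|_1\cap\operatorname{range}(A^\top)$ and a minimizer $v$ of $f$. By (4.12), $\|A(x-v)\|\le a(x)$ for every $x$. Hence (4.11) yields

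$$\|u\|_1-\|x\|_1\le\xi^\top(u-x)\le\sqrt n\chi\,(a(u)+a(x)).$$

It follows that

$$\psi_t(u)-\psi_t(x)\le\tfrac12a(u)^2-\tfrac12a(x)^2+\sqrt n\chi t\,(a(u)+a(x))\le\tfrac12\big(a(u)+\sqrt n\chi t\big)^2 .$$

The right side is at most $8n\chi^2t^2$. □

We can now prove the main result.

**Theorem 4.15.** *Let Assumption 4.10 hold, let $0\le\delta\le1/(2\sqrt n\chi)$, and put*

$$K=\max\{25n\chi^4,\ \lambda_ML\}.$$

*For every $\mu>0$, Algorithm 3 stops and returns a minimizer $x^*$ of $\psi_\mu$. With $s=|\mathcal I(x^*)|$, the following bounds hold.*

(a) *The number of stages is $O((s+1)\log K)$.*

(b) *The total number of cycles is*
$$O\Big(n(s+1)\log K\,\Big(1+\frac{K\log K}{\ell}\Big)\Big).$$

(c) *If $\delta>0$, the total number of cycles is also*
$$O\Big(\big(n+(s+1)\log K\big)\Big(1+\frac{K\log(K/\delta)}{\ell}\Big)\Big).$$

*Proof.* We use the normalization $L=\nu=1$.

1) *Cost of one stage.* Suppose that stage $r$ starts with

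$$\mathcal E_{t_r}(u^r)\le8n\chi^2t_r^2 .\tag{4.14}$$

All its iterates then lie in this level set. Lemma 4.12 gives (4.4) with $\omega=1/(25n\chi^4)$. Lemma 4.13 gives Conditions 3.1 and 3.2 with $\varepsilon=0$ and $D=8n^2\chi^4\le K^2$.

Thus Theorem 4.9(ii) applies, with $1/\theta=O(K)$ and $M=O(K^4)$. These constants are the same for all stages. A minimizer of $\psi_{t_r}$ passes the stopping test, so the stage ends after

$$O\big(n(1+K\log K/\ell)\big)\tag{4.15}$$

cycles.

There is a second bound when $\delta_r>0$. Let $\bar x$ minimize $\psi_{t_r}$. The standard inequality for convex functions with a $1$-Lipschitz gradient gives

$$\tfrac12\|g(z)-g(\bar x)\|^2\le f(z)-f(\bar x)-g(\bar x)^\top(z-\bar x)\le\mathcal E_{t_r}(z).$$

With (4.7) and (4.14), this yields $\|g(z^j)\|_\infty\le t_r(1+4\sqrt n\chi e^{-\theta\ell j/2})$. The stage therefore ends after

$$O\big(1+K\log(K/\delta)/\ell\big)\tag{4.16}$$

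cycles.

2) *Every stage satisfies* (4.14). For $r=0$ this is clear, because $0$ minimizes $\psi_{t_0}$. Suppose that (4.14) holds at a stage with $t_r>\mu$.

The point $\hat u^r$ satisfies the hypotheses of Lemma 4.11(b). Hence $u^{r+1}\in\Omega(\hat u^r)$ is ℓ₁-minimal. Debiasing does not increase $f$, and $\delta\le1/2$. So (4.13) gives

$$a(u^{r+1})\le a(\hat u^r)\le\tfrac32\sqrt n\chi t_r,\qquad a(u^{r+1})\le\sqrt n\chi\|g(u^{r+1})\|_\infty .$$

By (3.3), $a(u^{r+1})\le3\sqrt n\chi t_{r+1}$. Lemma 4.14 now proves (4.14) for stage $r+1$.

Each stage at least halves the penalty parameter or sets it to $\mu$. There is therefore a last stage $T$. Its output $x^*=\hat u^T$ is stable with $\|g(x^*)\|_\infty\le\mu$, so it minimizes $\psi_\mu$.

3) *Distance to the output.* Apply (4.6) to both $u^r$ and $\hat u^r$, with the limit of the run of Algorithm 1 in stage $r$ as the reference point. By (4.14),

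$$\|u^r-\hat u^r\|\le2\sqrt{MK}\,t_r .$$

For $r<T$, Lemma 4.13 with $t=0$ gives

$$\|\hat u^r-u^{r+1}\|\le\sqrt n\chi\,a(\hat u^r)\le Kt_r .$$

Since $\sum_{r'=r+1}^Tt_{r'}\le2t_r$, we conclude that

$$\|u^{r+1}-x^*\|\le Bt_r\quad(r<T),\qquad B:=4\sqrt{MK}+2K=O(K^3).\tag{4.17}$$

4) *Number of stages.* Let $r\le T-2$, so that $t_{r+1}>\mu$. Then $t_{r+1}\le t_r/2$ and $t_{r+1}\le\|g(u^{r+1})\|_\infty$.

Put $J=\mathcal I(x^*)\setminus\mathcal I(u^{r+1})$, and let $\tilde x$ be $x^*$ with the entries in $J$ set to zero. The point $u^{r+1}$ is stable for the parameter $0$, so it minimizes $f$ among all vectors supported on $\mathcal I(u^{r+1})$. Therefore

$$f(u^{r+1})\le f(\tilde x)\le f(x^*)+\|g(x^*)\|\,\|x_J^*\|+\tfrac12\|x_J^*\|^2 .$$

Using (4.13), we obtain

$$t_{r+1}\le a(u^{r+1})\le a(x^*)+\|x_J^*\|\le\sqrt n\chi\mu+\|x_J^*\| .\tag{4.18}$$

At most $1+\log_2(2\sqrt n\chi)$ indices $r\le T-2$ satisfy $t_{r+1}\le2\sqrt n\chi\mu$. For any other $r$, (4.18) shows that $J\ne\emptyset$ and $t_{r+1}\le2\|x_J^*\|$. Let $i\in J$ maximize $|x_i^*|$. Since $u_i^{r+1}=0$, (4.17) gives

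$$\frac{t_{r+1}}{2\sqrt n}\le|x_i^*|\le Bt_r .\tag{4.19}$$

Suppose that (4.19) holds with the same $i$ for two indices $r<r'\le T-2$. Then

$$\frac{t_{r+1}}{2\sqrt nB}\le t_{r'}\le2^{-(r'-r-1)}t_{r+1},$$

so $r'-r\le1+\log_2(2\sqrt nB)$. Each of the $s$ indices $i\in\mathcal I(x^*)$ thus accounts for at most $2+\log_2(2\sqrt nB)$ values of $r$. This proves (a).

Multiplying the number of stages by (4.15) proves (b). For (c), use (4.16) for the stages $r<T$ and (4.15) for stage $T$. □

The choice $\delta=0$, $\ell=1$ is always admissible and needs no knowledge of $\chi$. If instead $\delta=1/(2\sqrt n\chi)$ and $\ell\ge K\log K$, then (a) and (c) show that the whole run makes only $O(n+(s+1)\log K)$ calls to SUB. When $\lambda_ML\le25n\chi^4$, this is $O(n\log(2n\chi))$.

**Corollary 4.16.** *Let $f(x)=\frac12\|Ax-b\|^2$, where $A\ne0$ is an integer matrix whose subdeterminants have absolute value at most $\Lambda$. Take $L=\|A\|_F^2$, $\lambda_m=\lambda_M=1/L$, $\ell_j=1$ and $\delta=0$. Then, for all real $b$ and $\mu>0$, Algorithm 3 solves* (1.1) *with a number of arithmetic operations and comparisons bounded by a polynomial in $m$, $n$ and $\Lambda$. For totally unimodular $A$, the bound is a polynomial in $m$ and $n$.*

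*Proof.* Let $v\in\operatorname{range}(A_I)$. Cramer's rule, applied to a largest nonsingular submatrix of $A_I$, gives a solution of $A_Ip=v$ with $\|p\|\le n\Lambda\|v\|$. Hence $\underline\sigma(A)\ge1/(n\Lambda)$.

The space $\ker A_I$ is spanned by integer vectors with entries bounded by $\Lambda$. If $\zeta\notin\operatorname{range}(A_I^\top)$, one of these vectors $c$ satisfies $|\zeta^\top c|\ge1$. Hence $\gamma(A)\ge1/(\sqrt n\Lambda)$.

Since $1\le L\le mn\Lambda^2$, we get $\chi\le n\sqrt{mn}\,\Lambda^2$. Each line search makes $O(1)$ trials by (4.1), and each pass of SUB takes polynomially many operations. Now apply Theorem 4.15(b). □

### 4.4. A lower bound

The number of cycles must grow linearly with the support size, however long the cycles are.

**Proposition 4.17.** *For all $n,\ell\ge1$ there is a least squares instance of* (1.1) *with $L=6$, $\omega=2$, $\chi\le\sqrt3$ and a unique minimizer $x^*$ of full support, which has the following property. Let $\lambda_m=\lambda_M=1/6$, $\ell_j=\ell$ and $\varepsilon=0$. Then Algorithm 1, started at $0$ with any solver satisfying Condition 3.1, has $z^j\ne x^*$ for all $j<n$. Algorithm 3 also performs at least $n$ cycles.*

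*Proof.* Let $H$ be the tridiagonal matrix with diagonal entries $4$ and off-diagonal entries $-1$. Its leading $k\times k$ block $H_k$ has eigenvalues in $(2,6)$ and an entrywise positive inverse.

Put $v^0=0$ and $p_1=1$. Recursively, let $v^k\in\mathbb R^n$ be $H_k^{-1}(p_1,\dots,p_k)^\top$ padded with zeros, and for $k<n$ put

$$p_{k+1}=-(1-3^{-\ell})v_k^k .$$

The first $k+1$ entries of $v^{k+1}-v^k$ form the vector $3^{-\ell}v_k^k\,H_{k+1}^{-1}(0,\dots,0,1)^\top$. By induction, the first $k$ entries of $v^k$ are positive, $v^k\le v^{k+1}$ and $v_k^k\le1/4$. In particular, $-1<p_i<0$ for $i\ge2$.

Take $\mu=1$ and $f(x)=\frac12x^\top Hx-(p+\mathbf 1)^\top x$. Up to a constant, this is a least squares function with $A=H^{1/2}$. It has the stated constants, and $x^*=v^n$.

A nonnegative stable point $z$ satisfies $(Hz-p)_{\mathcal I(z)}=0$. On a maximal run of consecutive indices of $\mathcal I(z)$ that does not contain $1$, these equations would force $z<0$. Hence the only nonnegative stable points are $v^0,\dots,v^n$.

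For $x\ge0$, the shrinkage point is $\mathcal T(x)=\max\{0,x-(Hx-p)/6\}$. Start NMLS at $v^{k-1}$, where $1\le k<n$. We claim that after $i\le\ell$ steps

$$0\le x\le v^k,\qquad v_k^k-x_k\ge3^{-i}v_k^k .$$

This is true for $i=0$. Suppose that it holds for some $i<\ell$. Then $x_k+p_{k+1}\le0$, so $\mathcal T(x)$ vanishes beyond index $k$. On the first $k$ coordinates,

$$v^k-\big(x-(Hx-p)/6\big)=(\mathrm{Id}-H_k/6)(v^k-x).$$

The matrix on the right is nonnegative with diagonal entries $1/3$. So $\mathcal T(x)$ satisfies the claim for $i+1$. The next iterate is a convex combination of $x$ and $\mathcal T(x)$, and it satisfies the claim as well.

A cycle started at $v^{k-1}$ therefore ends in $\{v^0,\dots,v^k\}$. This proves the first assertion. In Algorithm 3 we have $t_0=2$, $u^1=0$ and $t_1=\mu$, so the first assertion applies to its last stage. □

For $n=2$ the proof also shows that NMLS alone does not find the support within $\ell$ steps, where $\ell$ is arbitrary and the conditioning is fixed. Thus no margin-free bound of the kind in Theorem 4.9 holds without the second stage.

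## 5. Conclusions

When subspace optimization is run to a stable point, the linear rate of the shrinkage stage turns into a bound on the time to exact termination. The reason is that stable points can occupy only a few ranges of objective values.

For $f(x)=h(Ax)$ with $h$ smooth and strongly convex and with exact subspace steps, continuation guided by debiasing makes this bound uniform in the penalty parameter. For least squares it is uniform in the observations as well. The bound is polynomial in $\chi$, which can itself be exponentially large in the dimension. Our nonconvex result is local and relies on Condition 3.2. We do not know whether a bound in terms of $n$ and $\chi$ holds without continuation.

## Appendix A. Proof of Lemma 2.1

The direction $d$ minimizes the convex function $q_x(p)+\|p\|^2/(2\lambda)$, which gives **P2**. Its optimality condition is $-d/\lambda\in\partial q_x(d)$. Hence $0=q_x(0)\ge q_x(d)+\|d\|^2/\lambda$, which is **P1**.

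Convexity of the ℓ₁-norm and Lipschitz continuity of $g$ give

$$\psi_\mu(x+\alpha d)\le\psi_\mu(x)+\alpha\Delta+\tfrac12\alpha^2L\|d\|^2 ,$$

and **P3** follows from **P1**.

By [15, Lemma 2.1], $\|d^{(\lambda)}(x)\|$ is nondecreasing in $\lambda$ and $\|d^{(\lambda)}(x)\|/\lambda$ is nonincreasing. This gives **P4**. Finally, $d=0$ is equivalent to $0\in\partial q_x(0)=g(x)+\mu\partial\|x\|_1$, which is **P5**. □
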